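\documentclass[a4paper,12pt]{article}
\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title{The price of a prior on the error variance\\ in a sparse normal mean model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the variance $\sigma^2$ of $n$ normal observations is known, a posterior can exclude all the zero means and still give valid credible bounds for every mean above a multiple of $\sigma(\log n)^{1/2}$. Can it do so when $\sigma$ is unknown and has a prior? Let the number of non-zero means be at most $s$, where $s=o(n)$ and $s=n^{1-o(1)}$. We prove that, for every data-free joint prior on the means and variance, a posterior that avoids false positives uniformly in both has worst-case squared error at least $\sigma^2 n(n^{2rs/n}-1)$ for each $r<1$. For each $r>1$, an improper conjugate prior attains this bound. Such posteriors therefore lose the known-variance rate as soon as $s\gg n/\log n$. Under a mild accuracy condition, their credible bounds also have vanishing coverage for an average of means that all exceed $\sigma n^{rs/n}(2r\log n)^{1/2}$. An empirical prior that plugs in a robust scale estimate keeps the known-variance rates and coverage. We also show that, for $n^{1/2}/\log n\ll s\le n/\log n$, a data-free prior whose posterior is mildly accurate and avoids false positives cannot learn $\sigma^2$ faster than $(s\log n)/n$.
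\end{abstract}

\section{Introduction}
\label{S:intro}

Suppose we observe independent variables
\[ Y_i\sim\nm(\theta_i^\star,\sigma_\star^2),\qquad i=1,\ldots,n, \]
where at most $s$ of the means are non-zero. For known $\sigma_\star$, the frequentist behavior of posteriors in this model is well understood \citep{cv,csv}. One convenient construction is the {\em empirical prior} of \citet{mw} and \citet{mmw}, which centers a normal slab at the data. \citet{mn} studied its uncertainty quantification. Their coverage arguments rest on two selection properties: the posterior leaves out the zero means, and it keeps every mean larger than a multiple of $\sigma_\star(\log n)^{1/2}$.

In practice $\sigma_\star$ is unknown, and one either plugs in an estimate or assigns it a prior. \citet[Section~3.3]{mn} mention both options. They expect the theory, which is stated for $s=o(n)$, to carry over, and they propose a conjugate prior as the way to prove it. In sparse regression with $p$ predictors, \citet{fg} carried out that proposal when $s\log p=o(n)$ and the variance lies in a fixed compact interval. The same sparsity condition appears in work on other priors \citep[e.g.,][]{jeong}. With $p=n$ it leaves out the range $n/\log n\lesssim s\ll n$. The variance is easy to estimate there, so one might take the condition to be an artifact of the proofs, or of the conjugate prior.

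We show that the boundary $n/\log n$ is real, and that no data-free prior can move it. Define
\begin{equation}
\label{eq:rates}
\Delta_n(r)=n\,(n^{2rs/n}-1)\qquad\text{and}\qquad \rho_n(r)=(2r\log n)^{1/2}\,n^{rs/n}.
\end{equation}
For $s\ll n/\log n$ these are equivalent to $2rs\log n$ and $(2r\log n)^{1/2}$. Beyond that point they grow exponentially in $(s\log n)/n$. Our main result, Theorem~\ref{thm:lower}, concerns an arbitrary joint prior on $(\theta,\sigma)$, combined with any fixed power of the likelihood. For $r<1$ and $n^{1-\eta}\le s\le\eta n$, with $\eta=\eta(r)$ small, it says that a posterior which avoids false positives uniformly in $(\theta^\star,\sigma_\star)$ has worst-case squared error at least $\sigma_\star^2\Delta_n(r)$, and worst-case maximal error at least $\sigma_\star\rho_n(r)$. Corollary~\ref{cor:coverage} turns this into a failure of coverage. When $s=o(n)$ and $s=n^{1-o(1)}$, the value $r=1$ is sharp (Theorem~\ref{thm:conjugate}). The obstruction is not a lack of information, since the plug-in option retains the known-variance rates (Theorem~\ref{thm:plugin}). Thus an empirical prior can have a combination of properties that every data-free prior lacks, and the gap is a power of $n$ when $s$ is a small multiple of $n$. For inference on the variance itself, a gap opens at $s\asymp n^{1/2}/\log n$ (Theorem~\ref{thm:variance}).

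The closest negative results that we know concern restricted families of priors. \citet{fs} prove that the posterior for the variance is inconsistent under every proper i.i.d.\ prior on the means, in a model where a known fraction of the means vanish; there a hierarchical prior repairs the problem. \citet{mrg} show that conjugate priors can underestimate the variance in regression. \citet{wak} characterizes efficient inference on the variance for three shrinkage families. The order $n^{1/2}/\log n$ arises in that paper too, from noise fitted at the zero means, whereas here it comes from signals that are left unfitted. Lower bounds valid for all priors were obtained by \citet{hrs}, but they concern how fast the posterior mass outside a neighborhood can decay.

Two ideas in our proofs are borrowed. That outliers can hide one another by inflating the estimated scale is the {\em masking} effect, which goes back to \citet{pcs}. To show that no prior escapes it, we exhibit a cycle of data distributions along which the marginal likelihood would have to keep increasing. This is an argument of the same type as cyclic monotonicity \citep{rock} and the revealed preference conditions of \citet{afriat}.

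Section~\ref{S:model} describes the posteriors and proves the upper bounds. Section~\ref{S:lower} gives the lower bounds, and Section~\ref{S:discuss} concludes. The cycle is built in the Appendix.

\section{Two treatments of the variance}
\label{S:model}

Write $L=\log n$, $S_\theta=\{i:\theta_i\ne0\}$, $S^\star=S_{\theta^\star}$ and $\Theta_s=\{\theta:|S_\theta|\le s\}$, where $s=s_n\ge1$. The Euclidean norm is $\|\cdot\|$, and $\E_\star$ is expectation under $(\theta^\star,\sigma_\star)$. Unstarred $(\theta,\sigma)$ denotes a draw from the posterior $\Pi^n$. By convexity,
\begin{equation}
\label{eq:convex}
\Delta_n(r)\le (r/r')\,\Delta_n(r'),\qquad 0<r<r'.
\end{equation}

\subsection{Priors and posteriors}
\label{SS:prior}

Fix $a>1$ and put $c=(1+a)/2$. Choose $\eps\in(0,1/4]$ so small that
\begin{equation}
\label{eq:eps}
\E\bigl[Z^2\,1\{|Z|\le\Phi^{-1}(1-\eps)\}\bigr]>1/c,\qquad Z\sim\nm(0,1).
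\end{equation}
The configuration $S$ gets the truncated complexity prior
\[ \pi(S)\propto n^{-a|S|}\binom{n}{|S|}^{-1}1\{|S|\le\eps n\}. \]
Given $(S,\sigma)$, the empirical prior takes $\theta_S\sim\nm(Y_S,\sigma^2\tau^{-1}I)$ and $\theta_{S^c}=0$. The likelihood is raised to a power $\alpha\in(0,1]$. With $R_S=\|Y_{S^c}\|^2$ and $z=(1+\alpha/\tau)^{-1/2}$, the posterior given $\sigma$ is
\begin{equation}
\label{eq:cond}
\pi^n(S\mid\sigma)\propto\pi(S)\,z^{|S|}e^{-\alpha R_S/2\sigma^2},\qquad
(\theta_S\mid S,\sigma)\sim\nm\bigl(Y_S,\sigma^2(\alpha+\tau)^{-1}I\bigr).
\end{equation}
We also allow the case $\tau=0$, $z=1$. It comes from the flat slab with density $(2\pi\sigma^2/\alpha)^{-|S|/2}$, which does not involve the data.

The {\em plug-in posterior} sets $\sigma$ in \eqref{eq:cond} equal to
\[ \hat\sigma=\operatorname{median}(|Y_1|,\ldots,|Y_n|)/\Phi^{-1}(3/4). \]
The {\em conjugate posterior} uses the prior $d\sigma/\sigma$, which leads to
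\begin{equation}
\label{eq:conj}
\pi^n(S)\propto\pi(S)\,z^{|S|}R_S^{-n\alpha/2},\qquad (\alpha R_S/\sigma^2\mid S)\sim\chi^2_{n\alpha}.
\end{equation}

\subsection{Concentration and coverage}
\label{SS:upper}

Call $\theta$ {\em sign-correct} if $\theta_i\theta_i^\star>0$ for all $i\in S_\theta$. Such a vector has no false positives, that is, $S_\theta\subseteq S^\star$. For $\gamma\in(0,\frac12)$, let $t_\gamma$ be the $1-\gamma$ posterior quantile of $x^\top\theta$. We say that credible bounds are {\em valid above $\rho$} if, for every such $\gamma$,
\[ \prob_\star(t_\gamma\ge x^\top\theta^\star)\ge1-\gamma+o(1), \]
uniformly over $\theta^\star\in\Theta_s$, $\sigma_\star>0$, and vectors $x$ with $x_i=0$ whenever $0<|\theta_i^\star|\le\rho\sigma_\star$. Weak signals may be present, but the functional does not involve them.

Both posteriors are scale equivariant, so the proofs in this section take $\sigma_\star=1$ and $Y=\theta^\star+Z$. Probabilities refer to the joint law of the data and the draw, and all limits are uniform over $\theta^\star\in\Theta_s$.

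\begin{lemma}
\label{lem:upper}
Let $s\le\eps n$. There is a constant $C=C(a,\alpha)$ such that, under any posterior satisfying \eqref{eq:cond}, the following has probability tending to one: if $\sigma^2\ge\sigma_\star^2/c$, then $\theta$ is sign-correct and $\|\theta-\theta^\star\|_\infty\le C\sigma L^{1/2}$.
\end{lemma}

\begin{proof}
Condition on $Y$ and on a value $\sigma^2\ge1/c$. For $i\notin S$, the ratio $\pi(S\cup\{i\})/\pi(S)$ is at most $n^{-a}$, and it is at least $n^{-a-1}$ if $S\cup\{i\}\subseteq S^\star$. Hence a zero mean is included with probability at most $n^{-a}e^{cZ_i^2/2}$. If $\theta_i^\star>0$, then $\theta_i<0$ has probability at most
\[ n^{-a}e^{\alpha Y_i^2/2\sigma^2}\,\Phi\{-(\alpha+\tau)^{1/2}Y_i/\sigma\}\le n^{-a}e^{cZ_i^2/2}. \]
Here we used the normal tail bound when $Y_i\ge0$, and $|Y_i|\le|Z_i|$ otherwise. Negative means are symmetric. For $c'\in(c/a,1)$,
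\[ \sum_i e^{cZ_i^2/2}\le\Bigl(\sum_i e^{c'Z_i^2/2}\Bigr)^{c/c'}=O_P(n^{c/c'})=o_P(n^a), \]
which proves sign-correctness.

For $i\in S^\star$, the event $\{i\notin S,\,S\subseteq S^\star\}$ has conditional probability at most $z^{-1}n^{a+1}e^{-\alpha Y_i^2/2\sigma^2}$. By a union bound, every omitted $i\in S^\star$ has $Y_i^2\le2(a+3)\sigma^2L/\alpha$, with probability tending to one. In the same sense, $\|Z\|_\infty\le2L^{1/2}$ and $\|\theta_S-Y_S\|_\infty\le2\sigma(L/\alpha)^{1/2}$. The triangle inequality finishes the proof.
\end{proof}

Taking $\sigma=\sigma_\star$ gives our known-variance benchmark: maximal error of order $\sigma_\star L^{1/2}$ and squared error of order $\sigma_\star^2sL$. The plug-in posterior meets it.

\begin{theorem}
\label{thm:plugin}
Let $s\le\eps n$. The plug-in posterior satisfies
\[ \inf_{\theta^\star\in\Theta_s,\,\sigma_\star>0}\E_\star\Pi^n\bigl(\theta\text{ is sign-correct},\ \|\theta-\theta^\star\|_\infty\le2C\sigma_\star L^{1/2}\bigr)\to1. \]
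On this event $\|\theta-\theta^\star\|^2\le4C^2\sigma_\star^2sL$. If $\alpha+\tau\le1$, then credible bounds are valid above $2CL^{1/2}$.
\end{theorem}

\begin{proof}
Each $|Y_i|$ is stochastically at least $|Z_i|$, so $\hat\sigma\ge1-o_P(1)$. Changing $s$ observations moves the median by at most $s$ ranks, so $\hat\sigma\le\Phi^{-1}(7/8)/\Phi^{-1}(3/4)+o_P(1)$, and this ratio is below 2. Lemma~\ref{lem:upper} gives the error bounds.

Take $x$ as in the definition of validity. With probability tending to one, $S\subseteq S^\star$, $S$ contains each $i\in S^\star$ with $x_i\ne0$, and $\sigma\ge1-o(1)$. Given such a pair $(S,\sigma)$, the variable $x^\top\theta$ is normal with mean $x_{S^\star}^\top Y_{S^\star}$ and variance at least $\{1-o(1)\}\|x_{S^\star}\|^2$. Therefore, with probability tending to one,
\[ t_\gamma\ge x_{S^\star}^\top Y_{S^\star}+\{\Phi^{-1}(1-\gamma)-o(1)\}\|x_{S^\star}\|. \]
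Since $x_{S^\star}^\top Y_{S^\star}\sim\nm(x^\top\theta^\star,\|x_{S^\star}\|^2)$, validity follows.
\end{proof}

The conjugate posterior meets the benchmark when $s=O(n/L)$. In general it has the rates \eqref{eq:rates}.

\begin{theorem}
\label{thm:conjugate}
Let $s=o(n)$ and $b>\limsup\alpha^{-1}\{a+L^{-1}\log(n/s)\}$. Under the conjugate posterior, uniformly over $\theta^\star\in\Theta_s$ and $\sigma_\star>0$, with probability tending to one, $\theta$ is sign-correct and
\[ \|\theta-\theta^\star\|^2\le\sigma_\star^2\Delta_n(b),\qquad \|\theta-\theta^\star\|_\infty\le C\sigma_\star\rho_n(b). \]
Moreover, $|\sigma^2/\sigma_\star^2-1|\le\Delta_n(b)/n+O_P(n^{-1/2})$. If $\alpha+\tau\le1$, then credible bounds are valid above $C\rho_n(b)$.
\end{theorem}

\begin{proof}
By \eqref{eq:conj}, $\sigma^2=(R_S/n)\{1+O_P(n^{-1/2})\}$. Since $|S\cup S^\star|\le2\eps n$, the sum $R_S$ contains at least $(1-2\eps)n$ of the $Z_i^2$. By \eqref{eq:eps} and the law of large numbers for trimmed sums, $\sigma^2\ge1/c$ with probability tending to one. So Lemma~\ref{lem:upper} applies.

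Choose $b'<b$ that also exceeds the limit superior. Comparing each $S\subseteq S^\star$ with $S^\star$ in \eqref{eq:conj}, we get
\[ \Pi^n\bigl(S\subseteq S^\star,\ R_S>R_{S^\star}n^{2b's/n}\bigr)\le\Bigl(\frac{2n^a}{z}\cdot\frac{en}{s}\cdot n^{-\alpha b'}\Bigr)^s\to0. \]
We may thus assume $R_{S^\star}\le R_S\le R_{S^\star}n^{2b's/n}$, where $R_{S^\star}=n-|S^\star|+O_P(n^{1/2})$. This gives the claim about $\sigma^2$ and, by Lemma~\ref{lem:upper}, the bound on the maximal error. It also gives $\sigma\ge1-o_P(1)$, so validity follows as in Theorem~\ref{thm:plugin}. Finally,
\[ \|\theta-\theta^\star\|\le(R_S-R_{S^\star})^{1/2}+\|\theta_S-Y_S\|+\|Z_{S^\star}\|. \]
The square of the first term is at most $\{1+o_P(1)\}\Delta_n(b')$. The squares of the others are $O_P\{s+s\Delta_n(b')/n\}=o_P\{\Delta_n(b')\}$. Now use \eqref{eq:convex}.
\end{proof}

\begin{remark}
\label{re:sharp}
If $s=n^{1-o(1)}$, then any $b>a/\alpha$ is allowed. Taking $\alpha=1$, $\tau=0$ and $a$ near 1, we see that each $b>1$ is attained by an ordinary Bayesian posterior with an improper, data-free prior.
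\end{remark}

\section{Limits on uncertainty quantification with fixed priors}
\label{S:lower}

A {\em fixed prior} is any $\sigma$-finite measure $\Pi$ on $\RR^n\times(0,\infty)$ that does not depend on the data. It may depend on $n$ and $s$, and it need not be proper, exchangeable or smooth. For a constant $\alpha>0$, its posterior is
\begin{equation}
\label{eq:bayes}
\Pi^n(d\theta,d\sigma)=m(Y)^{-1}\,\sigma^{-n\alpha}e^{-\alpha\|Y-\theta\|^2/2\sigma^2}\,\Pi(d\theta,d\sigma).
\end{equation}
We assume only that the normalizing constant satisfies $0<m(y)<\infty$ for almost every $y$.

\subsection{The masking phenomenon}

A continuous shrinkage prior never produces exact zeros. So that such priors do not fail for a trivial reason, we measure false positives by
\[ F=\sum_{i\notin S^\star}\min(\theta_i^2/\sigma_\star^2,\,1). \]
This is at most the number $|S_\theta\setminus S^\star|$ of false positives. It is also at most the standardized squared error on the zero means.

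\begin{theorem}
\label{thm:lower}
For each $r\in(0,1)$ there is an $\eta>0$ with the following property. If $n^{1-\eta}\le s\le\eta n$, then for every $\alpha>0$ and every sequence of fixed priors,
\begin{align*}
\inf\E_\star\Pi^n\bigl(F\le n^\eta,\ \|\theta-\theta^\star\|^2\le\sigma_\star^2\Delta_n(r)\bigr)&\to0,\\
\inf\E_\star\Pi^n\bigl(F\le n^\eta,\ \|\theta-\theta^\star\|_\infty\le\sigma_\star\rho_n(r)\bigr)&\to0,
\end{align*}
where the infima are over $\theta^\star\in\Theta_s$ and $1\le\sigma_\star\le n^{s/n}$.
\end{theorem}

\begin{proof}
See Appendix~\ref{S:proofs}.
\end{proof}

Together with Remark~\ref{re:sharp}, this identifies the critical value $r=1$ when $s=o(n)$ and $s=n^{1-o(1)}$. More coarsely, for $s=o(n)$, a fixed prior can combine the absence of false positives with either benchmark rate, uniformly in $(\theta^\star,\sigma_\star)$, if and only if $s=O(n/\log n)$.

Here is the idea. Writing $\Pi^n_y$ for the posterior at data $y$, formula \eqref{eq:bayes} gives
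\begin{equation}
\label{eq:ratio}
\frac{m(y')}{m(y)}=\int\exp\Bigl\{\frac{\alpha}{2\sigma^2}\bigl(\|y-\theta\|^2-\|y'-\theta\|^2\bigr)\Bigr\}\,\Pi_y^n(d\theta,d\sigma).
\end{equation}
So moving the data closer to the posterior draws cannot lower $m$ by much, whatever the posterior says about $\sigma$. A posterior without false positives must ignore a block of means just below $\sigma_\star(2L)^{1/2}$. We can therefore trade that block for extra noise of slightly less energy, without lowering $m$. The noise level has now risen, so a block of larger means must be ignored, and can be traded in turn. Each mean raises the variance by a factor of about $1+2L/n$, and $s$ of them raise it by about $n^{2s/n}$. From pure noise we can return to a slightly weakened copy of the starting point. If the posterior followed the signals there, we could strengthen them again and close the cycle with a large gain in $m$, which is impossible.

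\subsection{Coverage of credible bounds}

Large errors need not imply poor coverage, since the posterior might be correspondingly wide. The next result shows that coverage does fail, provided the posterior has a crude degree of accuracy. Let
\[ \R=\bigl\{F\le n^\eta,\ \|\theta-\theta^\star\|^2\le\sigma_\star^2n^{1+3\eta}\bigr\}. \]

\begin{cor}
\label{cor:coverage}
In the setting of Theorem~\ref{thm:lower}, suppose that $\inf\E_\star\Pi^n(\R)\to1$. Then there are sequences $\theta^\star\in\Theta_s$, $\sigma_\star\to1$, and non-empty sets $T$, with $\theta_i^\star\ge\sigma_\star\rho_n(r)$ for all $i\in T$, such that $\psi=|T|^{-1}\sum_{i\in T}\theta_i$ satisfies
\[ \E_\star\Pi^n(\psi\ge\sigma_\star)\to0. \]
In particular, the upper credible bound for $\psi$ at any fixed level has coverage tending to zero. If also $\inf\E_\star\Pi^n(\theta\text{ is sign-correct})\to1$, then $T$ can be taken to be a single coordinate.
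\end{cor}

\begin{proof}
See Appendix~\ref{S:proofs}.
\end{proof}

When $n/L\ll s\ll n$, the means in $T$ are of larger order than the threshold in Theorem~\ref{thm:plugin}. So the plug-in posterior with $\alpha+\tau\le1$ gives valid bounds for the very same functional.

\subsection{The posterior for the variance}

The rank argument in the proof of Theorem~\ref{thm:plugin} shows that $\hat\sigma^2/\sigma_\star^2-1=O_P(n^{-1/2}+s/n)$; see \citet{ccnt} for the minimax rate. A cycle of length two shows that fixed priors which select correctly are slower.

\begin{theorem}
\label{thm:variance}
Let $n^{1/2}/L\ll s\le n/L$. For every $\alpha>0$ and every sequence of fixed priors,
\[ \inf\E_\star\Pi^n\Bigl(S_\theta\subseteq S^\star,\ \|\theta-\theta^\star\|^2\le sn^{1/10},\ |\sigma^2-\sigma_\star^2|\le\frac{sL}{1000\,n}\Bigr)\to0, \]
where the infimum is over $\theta^\star\in\Theta_s$ and $1\le\sigma_\star\le2$.
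\end{theorem}

\begin{proof}
Put $\mu=(2L)^{1/2}/10$, $p=s/(2n)$ and $\delta=p\mu^2=sL/(100n)$, so that $n\delta^2\to\infty$. Let the $\theta_i^\star$ be independent, equal to $\mu$ with probability $p$ and to zero otherwise, and let $Y\sim\nm(\theta^\star,I)$. Independently, let $Y'\sim\nm(0,(1+\delta/2)I)$. With probability tending to one, $\theta^\star\in\Theta_s$ and
\begin{equation}
\label{eq:typ}
\|Y\|^2-\|Y'\|^2\ge n\delta/4,\qquad \|Y\|_\infty\vee\|Y'\|_\infty\le\tfrac54(2L)^{1/2}.
\end{equation}
Draw $(\theta,\sigma)$ and $(\theta',\sigma')$ independently from the two posteriors. If the claim fails then, along a subsequence, both draws satisfy the event in the theorem with probability bounded away from zero. In that case $\theta'=0$, $\|\theta\|\le2s^{1/2}n^{1/20}$, and $\sigma^{-2}-\sigma'^{-2}\ge\delta/4$.

Given $(Y,\theta)$, the $\theta_i^\star$ are independent. Under the bound on $\|Y\|_\infty$, the odds that $\theta_i^\star\ne0$ are at most $2pe^{\mu Y_i}\le\lambda:=sn^{-3/4}$. Hence $S_\theta\subseteq S^\star$ has conditional probability at most $(1+1/\lambda)^{-|S_\theta|}$, which is below $1/L$ if $|S_\theta|>\lambda L$. We may therefore assume $|S_\theta|\le\lambda L$. If $\lambda L<1$, this forces $\theta=0$. Otherwise $s\ge n^{3/4}/L$, so $n\delta^2\gtrsim sLn^{-1/4}$, and
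\[ |\theta^\top(Y-Y')|\le\|\theta\|\,|S_\theta|^{1/2}\,4L^{1/2}\le8sLn^{-13/40}=o(n\delta^2). \]

Let $\Lambda$ be the product of the integrand in \eqref{eq:ratio} for the move from $Y$ to $Y'$, evaluated at $(\theta,\sigma)$, and the integrand for the reverse move, evaluated at $(\theta',\sigma')$. Then $\E(\Lambda\mid Y,Y')=1$. But on our event, by \eqref{eq:typ},
\[ \frac2\alpha\log\Lambda=(\sigma^{-2}-\sigma'^{-2})(\|Y\|^2-\|Y'\|^2)-2\sigma^{-2}\theta^\top(Y-Y')\ge\{\tfrac1{16}-o(1)\}\,n\delta^2\to\infty. \]
This contradicts Markov's inequality.
\end{proof}

By Theorem~\ref{thm:conjugate}, the order $sL/n$ is attained. For $n^{1/2}/L\ll s\le n^{1/2}$, a posterior with the first two properties in Theorem~\ref{thm:variance} thus cannot contract uniformly at the rate $n^{-1/2}$ for $\sigma^2$, although $\hat\sigma^2$ converges at that rate.

\subsection{Extensions}
\label{SS:ext}

Not every use of the data in the prior removes the obstruction. Theorem~\ref{thm:lower} and Corollary~\ref{cor:coverage} remain true in the following two cases, as we verify in Appendix~\ref{SS:extproof}.
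\begin{itemize}
\item {\em Data-centered slabs.} The pair $(S,\sigma)$ has any fixed prior, $\theta_S$ has the empirical prior $\nm(Y_S,\sigma^2\tau^{-1}I)$ with $\tau>0$ constant, and $F$ is replaced by the count $|S_\theta\setminus S^\star|$.
\item {\em Maximum marginal likelihood.} The prior is selected from a family of fixed priors, all supported on $\{\sigma^2\le n^{1/2}\}$, by maximizing $m(Y)$. We assume that the maximum is finite and is attained by a measurable rule almost everywhere.
\end{itemize}
The first case contains the conjugate posterior of Section~\ref{SS:prior}, which satisfies the hypotheses of Corollary~\ref{cor:coverage} by Theorem~\ref{thm:conjugate}. For $n/L\ll s\ll n$, it therefore has vanishing coverage for some single mean of larger order than $\sigma_\star L^{1/2}$. So the marginal coverage guarantee given by Theorem~2 and Lemma~1 of \citet{mn} does not extend to it.

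\section{Conclusion}
\label{S:discuss}

Plugging in an estimate of the variance and assigning it a prior are often regarded as interchangeable. For posteriors that avoid false positives, they can give the same rates for the means when $s=O(n/\log n)$, and they cannot when $n/\log n\ll s\ll n$. The reason is that the normal likelihood sees the omitted coordinates only through their sum of squares, which does not separate weak signals from noise. The median does separate them, and an empirical prior can use it.

Two restrictions should be kept in mind. First, the lower bounds concern posteriors whose draws have few false positives. They say nothing about a posterior that includes many zero means, or about selection rules derived from one. Second, Theorem~\ref{thm:lower} asks for uniformity over noise levels whose ratio is $n^{s/n}$. Some such requirement is needed: if $\sigma_\star$ is known up to a constant factor, then fixing $\sigma$ at its upper bound loses only constants, by Lemma~\ref{lem:upper}. It remains open to find the exact exponent when $s$ is proportional to $n$, and the exact trade-off when a larger number of false positives is tolerated.

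\appendix

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:coverage}}
\label{S:proofs}

The true means will be random. Given $Y$, the draw $(\theta,\sigma)$ is always independent of all other variables. Write $\omega_i=\min(\theta_i^2/\sigma_\star^2,1)$. Since $|\theta_i|\le\omega_i^{1/2}(\sigma_\star+|\theta_i|)$, every index set $I$ satisfies
\begin{equation}
\label{eq:l1}
\sum_{i\in I}|\theta_i|\le\Bigl(\sum_{i\in I}\omega_i\Bigr)^{1/2}\bigl(n^{1/2}\sigma_\star+\|\theta\|\bigr).
\end{equation}

\subsection{Two lemmas}

The first lemma says that a procedure with few false positives fits few observations below the universal threshold.

\begin{lemma}
\label{lem:weak}
Let the $\theta_i^\star$ be i.i.d.\ with $\prob(\theta_i^\star=0)\ge1/2$. For $u\in(0,1)$, let $W$ be the sum of the $\omega_i$ over those $i$ with $|Y_i|\le u\sigma_\star(2L)^{1/2}$. Then, for all $A>0$,
\[ \prob\bigl(F\le A,\ W\ge8An^{u^2}\bigr)\le e^{-A}. \]
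\end{lemma}

\begin{proof}
Given $(Y,\theta)$, the events $\{\theta_i^\star=0\}$ are independent. The marginal density of $Y_i$ is at most $(2\pi\sigma_\star^2)^{-1/2}$, so these events have probability at least $\frac12e^{-Y_i^2/2\sigma_\star^2}$. This is at least $\frac12n^{-u^2}$ for the indices in $W$. Since $1-e^{-\omega}\ge\omega/2$ on $[0,1]$, we get $\E(e^{-F}\mid Y,\theta)\le\exp(-Wn^{-u^2}/4)$. Apply Markov's inequality.
\end{proof}

The second lemma compares the marginal likelihood under two data distributions. For an absolutely continuous law $Q$ on $\RR$, define the low quantile
\[ M(Q)=\sup\{t:Q^n(m<t)\le n^{-2}\}. \]
Then $0<M(Q)<\infty$ and $Q^n\{m<M(Q)\}\le n^{-2}$. We use the following inequality of \citet[Proposition~2.1.1]{tal}: if $d_H(y,A)$ is the Hamming distance from $y$ to a set $A$, then
\begin{equation}
\label{eq:tal}
Q^n\{y:d_H(y,A)\ge k\}\le e^{-k^2/n}/Q^n(A).
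\end{equation}

\begin{lemma}
\label{lem:step}
Let $(Y,Y')$ be any coupling of $Q^n$ and $Q'^n$, with $Q,Q'$ absolutely continuous, and draw $(\theta,\sigma)$ from $\Pi^n_Y$. Let $Q'(|y|>B)\le n^{-4}$, $D\ge8B^2n^{3/4}L^{1/2}$ and $V\in(0,\infty]$. If the event
\[ \|\theta\|\le Bn^{1/2},\qquad \|Y-\theta\|^2-\|Y'-\theta\|^2\ge2D,\qquad\sigma^2\le V \]
has probability at least $4/n$ then, for $n$ above an absolute constant,
\[ M(Q')\ge n^{-1}e^{\alpha D/2V}M(Q). \]
\end{lemma}

\begin{proof}
Call $(y,y')$ good if the event has conditional probability at least $1/n$ given $(Y,Y')=(y,y')$, and if $M(Q)\le m(y)<\infty$ and $\|y'\|_\infty\le B$. Good pairs have probability at least $3/n-n^{-2}-n^{-3}$. Take a compact set of good pairs of probability at least $1/n$, and let $A$ be its projection on $y'$. Then $Q'^n(A)\ge1/n$.

Let $y'\in A$, with good partner $y$. Suppose $\|y''\|_\infty\le B$ and $y''$ differs from $y'$ in at most $n^{1/2}L$ coordinates. For $\|\theta\|\le Bn^{1/2}$,
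\[ \|y''-\theta\|^2-\|y'-\theta\|^2\le\|y''-y'\|\cdot4Bn^{1/2}\le8B^2n^{3/4}L^{1/2}\le D. \]
So \eqref{eq:ratio} gives $m(y'')\ge n^{-1}e^{\alpha D/2V}M(Q)$. By \eqref{eq:tal}, the points $y''$ not covered by this argument have $Q'^n$-probability at most $ne^{-L^2}+n^{-3}\le n^{-2}$.
\end{proof}

\subsection{The cycle}

The claims become stronger as $r$ increases, so we may assume that $q=r^{1/5}\ge1/2$. Put $\kappa=(1-q)^2/32$, and let $\eta$ be a sufficiently small multiple of $\kappa$. Below, $n$ is large and $O(\eta)$ hides absolute constants. Set
\[ K=\lceil L^2\rceil,\quad p=\frac{qs}{nK},\quad\delta=2q^2Lp,\quad d=n^{-\kappa},\quad h=n^{-\kappa/2},\quad B=n^{4\eta}. \]
Then $d\le p=o(\delta)$, $\delta\to0$ and $K\delta=2q^3Ls/n$. With $w_j=1-(K-j)p\in[1-\eta,1]$, define
\begin{equation}
\label{eq:rec}
v_0=1,\qquad v_{j+1}=v_j+\frac{(\delta+p)v_j-d}{w_{j+1}},\qquad\mu_{j+1}=q(2Lv_j)^{1/2},\qquad0\le j<K.
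\end{equation}
By induction, $1+\delta\le v_{j+1}/v_j\le1+\delta/q$. Also $(1+\delta)^{K-1}\ge e^{qK\delta}$ and $p\mu_{j+1}^2=\delta v_j$. Consequently,
\begin{equation}
\label{eq:sizes}
v_K\le n^{2s/n}\le n^{2\eta},\qquad q^3\mu_K^2\ge\rho_n(r)^2,\qquad n\sum_{k=1}^Kp\mu_k^2\ge\Delta_n(q^4)\ge\Delta_n(r)/q,
\end{equation}
where the last step uses \eqref{eq:convex}.

Give the coordinates i.i.d.\ labels $\ell_i\in\{0,\ldots,K\}$, with $\prob(\ell_i=k)=p$ for $k\ge1$. Thus $\prob(\ell_i\le j)=w_j$. Let $J$ be either $\{1,\ldots,K\}$ or $\{K\}$, and put $x_i=\mu_{\ell_i}$ if $\ell_i\in J$ and $x_i=0$ otherwise. Note that $\delta\le\E x_1^2\le n^{3\eta}$. We define $K+2$ stages, in each of which the coordinates are i.i.d.
\begin{itemize}
\item In stage $j\in\{0,\ldots,K\}$, $\sigma_\star^2=v_j$. If $\ell_i\le j$, then $\theta_i^\star=0$. If $\ell_i=k>j$, then $\theta_i^\star\sim\nm(\mu_k,2v_{k-1}-v_j)$, so that $Y_i\sim\nm(\mu_k,2v_{k-1})$ whatever $j$ is.
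\item In stage $*$, $\sigma_\star^2=v_*$, where
\[ w_0(v_*-1)=(2h-h^2)\E x_1^2-(K+1)d. \]
If $\ell_i=0$, then $\theta_i^\star=0$. If $\ell_i=k\ge1$, then $\theta_i^\star\sim\nm(\mu_k-hx_i,2v_{k-1}-v_*)$.
\end{itemize}
Since $h\delta\gg Kd$ and $hn^{3\eta}\to0$, we have $1\le v_*=1+o(1)$. Let $\prob_j$ denote probability in stage $j$, let $Q_j$ be the law of $Y_1$, and let $e_j$ be its second moment. The definitions give
\begin{equation}
\label{eq:energy}
e_j-e_{j+1}=d\quad(0\le j<K),\qquad e_K-e_*=d,\qquad e_*-e_0=-(K+1)d.
\end{equation}
Indeed, $e_j-e_{j+1}=w_jv_j+p(\mu_{j+1}^2+2v_j)-w_{j+1}v_{j+1}$, which equals $d$ by \eqref{eq:rec}. The third identity is the definition of $v_*$, and the second follows from the other two. In particular $v_*\le e_*<e_K=v_K$, so every stage has $1\le\sigma_\star\le n^{s/n}$.

Call an event {\em typical} if it has probability $1-O(n^{-2})$, uniformly over the stages. Typically $\|Y\|_\infty$ and $\|\theta^\star\|_\infty$ are at most $n^{2\eta}$. The i.i.d.\ sums used below, namely $\|Y\|^2$, $\|x\|^2$, $x^\top\theta^\star$ and various counts, have sub-exponential terms of scale $n^{O(\eta)}$. By Bernstein's inequality, each is typically within $n^{3/4}$ of its mean. In particular, $\theta^\star\in\Theta_s$ is typical.

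\begin{prop}
\label{prop:cycle}
Let $\G=\{F\le n^\eta,\ \|\theta\|\le Bn^{1/2}\}$. For all large $n$ and every fixed prior, at least one of
\[ \prob_0(\G),\ \ldots,\ \prob_K(\G),\quad\prob_*\bigl(\G\cap\{x^\top\theta\ge n^{1-3\eta}\}\bigr) \]
is smaller than $n^{-1/2}$.
\end{prop}

\begin{proof}
Suppose not. We apply Lemma~\ref{lem:step} to each step of the cycle $0\to1\to\cdots\to K\to*\to0$, with $D=nd/4$. Its conditions on $B$ and $D$ hold because $\kappa\le1/32$ and $\eta$ is small. In each step, $Y$ comes from the current stage and $Y'$ from the next, with the same labels, and we use
\begin{equation}
\label{eq:gain}
\|Y-\theta\|^2-\|Y'-\theta\|^2=\|Y\|^2-\|Y'\|^2+2\theta^\top(Y'-Y).
\end{equation}
The coordinates in a certain set $I$ will be redrawn independently. If $\G$ holds and
\begin{equation}
\label{eq:few}
\sum_{i\in I}\omega_i\le4n^{1-4\kappa},
\end{equation}
then, by \eqref{eq:l1}, they typically contribute at most $n^{1-2\kappa+O(\eta)}=o(nd)$ in absolute value to the inner product in \eqref{eq:gain}.

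{\em From $j$ to $j+1$.} Take $I=\{i:\ell_i\le j+1\}$, and put $Y_i'=Y_i$ off $I$. Let $u=(1+q)/2$. A coordinate with label $j+1$ has $|Y_i|>u(2Lv_j)^{1/2}$ with probability at most $2n^{-(u-q)^2/2}=2n^{-4\kappa}$. Typically there are at most $3n^{1-4\kappa}$ such coordinates. The remaining terms in \eqref{eq:few} sum to at most $F+W$. By Lemma~\ref{lem:weak}, on $\G$ this is typically at most $n^\eta+8n^{u^2+\eta}\le n^{1-4\kappa}$. So \eqref{eq:few} holds and, by \eqref{eq:energy}, the quantity \eqref{eq:gain} is $\{1+o(1)\}nd\ge2D$. Lemma~\ref{lem:step} with $V=\infty$ gives $M(Q_{j+1})\ge M(Q_j)/n$.

{\em From $K$ to $*$.} Redraw all coordinates. All the means in stage $K$ are zero, so \eqref{eq:few} follows from $F\le n^\eta$. As before, $M(Q_*)\ge M(Q_K)/n$.

{\em From $*$ to $0$.} Take $I=\{i:\ell_i=0\}$, and put $Y_i'=Y_i+hx_i$ off $I$. Again \eqref{eq:few} follows from $F\le n^\eta$. On $\G_*=\G\cap\{x^\top\theta\ge n^{1-3\eta}\}$, the quantity \eqref{eq:gain} is typically at least
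\[ 2hn^{1-3\eta}-(K+2)nd\ge2D. \]

To get a strict gain from this step we must rule out very large $\sigma$. We claim that
\begin{equation}
\label{eq:bigsigma}
\prob_*\bigl(\G_*\cap\{\sigma^2>n^{1/2}\}\bigr)=O(n^{-2}).
\end{equation}
Let $U=\{\|\theta\|\le Bn^{1/2},\,\sigma^2>n^{1/2}\}$, and let $\nu$ be the restriction of $\sigma^{-n\alpha}\,\Pi(d\theta,d\sigma)$ to $U$. We may assume $\nu\ne0$. If $\|Y\|_\infty\le B$, the exponential factor in \eqref{eq:bayes} lies between $\exp(-2\alpha B^2n^{1/2})$ and 1 on $U$. Hence $\nu$ is finite and, as measures on $U$,
\[ \Pi^n\le\exp(2\alpha B^2n^{1/2})\,\nu/\nu(U). \]
The right side does not depend on the data. So it suffices to bound the probability of $\G_*$, over the labels, for each fixed $\theta$ with $\|\theta\|\le Bn^{1/2}$. If $\sum_i\omega_i<n^{3/4}$, then \eqref{eq:l1} gives $x^\top\theta\le n^{7/8+O(\eta)}$, and $\G_*$ is impossible. Otherwise $\E e^{-F}\le\exp(-n^{3/4}/4)$, as in Lemma~\ref{lem:weak}, and $F\le n^\eta$ has probability at most $\exp(n^\eta-n^{3/4}/4)$. Since $B^2n^{1/2}=o(n^{3/4})$, this proves \eqref{eq:bigsigma}.

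Lemma~\ref{lem:step} therefore applies to the last step with $V=n^{1/2}$. Multiplying the $K+2$ inequalities gives
\[ M(Q_0)\ge n^{-(K+2)}\exp(\alpha n^{1/2-\kappa}/8)\,M(Q_0). \]
For large $n$ this contradicts $0<M(Q_0)<\infty$.
\end{proof}

\subsection{Completion of the proofs}

Typically $\R$ implies $\|\theta\|\le n^{1/2+3\eta}$, and hence $\G$. So Proposition~\ref{prop:cycle} gives
\begin{equation}
\label{eq:min}
\min\Bigl\{\prob_0(\R),\ldots,\prob_K(\R),\ \prob_*\bigl(\R\cap\{x^\top\theta\ge n^{1-2\eta}\}\bigr)\Bigr\}\to0.
\end{equation}
This is all that we need from now on. In stage $*$, typically,
\[ x^\top\theta^\star=\{1+o(1)\}\|x\|^2\qquad\text{and}\qquad\|x\|^2=\{1+o(1)\}\,n\E x_1^2\gg n^{1-2\eta}. \]

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Because $s\le\eta n$, both events in the theorem are contained in $\R$. For the first, take $J=\{1,\ldots,K\}$. By \eqref{eq:sizes}, in stage $*$ that event typically implies $\|\theta-\theta^\star\|^2\le\{q+o(1)\}\|x\|^2$, and hence
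\[ x^\top\theta\ge\{1-q^{1/2}-o(1)\}\|x\|^2\ge n^{1-2\eta}. \]
For the second, take $J=\{K\}$, so that $\mu_K\sum_ix_i=\|x\|^2$. By \eqref{eq:sizes}, that event typically implies
\[ x^\top\theta\ge\{1-q^{3/2}-o(1)\}\|x\|^2\ge n^{1-2\eta}. \]
Up to an atypical event, each stage is a mixture of parameter values in the range of the infimum. So, in both cases, the infimum is at most the minimum in \eqref{eq:min} plus $O(n^{-2})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:coverage}]
Take $J=\{K\}$. By assumption, $\R$ has probability tending to one uniformly over the stages. So \eqref{eq:min} shows that $\R\cap\{x^\top\theta<n^{1-2\eta}\}$ has $\prob_*$-probability tending to one. In stage $*$, put
\[ T_0=\{i:\ell_i=K\},\qquad T=\{i\in T_0:\theta_i^\star\ge(q-h)\mu_K\}. \]
By \eqref{eq:sizes}, $\theta_i^\star\ge\sigma_\star\rho_n(r)$ on $T$. For $i\in T_0$, the variable $\theta_i^\star$ is normal with mean $(1-h)\mu_K$ and variance at most $\mu_K^2/(q^2L)$. So $i\notin T$ with probability at most $n^{-q^2(1-q)^2/2}\le n^{-4\kappa}$. Typically, then, $|T_0\setminus T|\le2n^{1-4\kappa}$ and $|T|\sim np\gg n^{1-2\eta}$. With probability tending to one,
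\[ \sum_{i\in T}\theta_i\le x^\top\theta/\mu_K+\|\theta\|\,|T_0\setminus T|^{1/2}\le n^{1-2\eta}+n^{1-2\kappa+O(\eta)}=o(|T|). \]
By Fubini's theorem, we can fix typical labels and means for which the conditional probability of this bound tends to one. This proves the claim about $\psi$. Every fixed posterior quantile of $\psi$ is then at most $\sigma_\star$ with probability tending to one, and so lies below the true value.

Under the additional hypothesis, $\theta_i\ge0$ for all $i\in T$ with probability tending to one. The fraction of $i\in T$ with $\theta_i\ge\sigma_\star$ then tends to zero in probability, and hence in mean. So some $k\in T$ has $\E_\star\Pi^n(\theta_k\ge\sigma_\star)\to0$.
\end{proof}

\subsection{The extensions in Section~\ref{SS:ext}}
\label{SS:extproof}

It suffices to check \eqref{eq:min}. For data-centered slabs, define
\[ \theta'_S=Y_S+(1+\tau/\alpha)^{1/2}(\theta_S-Y_S),\qquad\theta'_{S^c}=0. \]
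Then $(\theta',\sigma)$ is a draw from the posterior of the fixed prior with the same law for $(S,\sigma)$ and the flat slab $z^{|S|}(2\pi\sigma^2/\alpha)^{-|S|/2}$. If $\theta$ satisfies $\R$, with the count in place of $F$, then $\theta'$ typically satisfies $\G$. Given the data, the labels and $(S,\sigma)$, the direction of $\theta'-\theta$ is uniform on the unit sphere of $\RR^S$. So, typically,
\[ |x^\top(\theta'-\theta)|\le L\,\|x\|_\infty\|\theta'-\theta\|, \]
and on $\R$ this is at most $n^{1/2+O(\eta)}$. Thus $x^\top\theta\ge n^{1-2\eta}$ implies $x^\top\theta'\ge n^{1-3\eta}$, and Proposition~\ref{prop:cycle} for $\theta'$ gives \eqref{eq:min} for $\theta$.

For maximum marginal likelihood, let $m$ be the maximized marginal likelihood. The prior selected at $y$ is also a candidate at $y'$, so \eqref{eq:ratio} holds with ``$\ge$'' in place of ``$=$''. This is all that Lemma~\ref{lem:step} uses. The only other use of \eqref{eq:bayes} was in \eqref{eq:bigsigma}, and that event now has probability zero.

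\end{document}
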